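# The integrality gap and approximability of unit commitment with bounded up/down times

Claude

*Autonomous unpublished manuscript*

**Abstract** Tight formulations of a single machine are meant to be used inside problems with many machines. We determine how far the resulting linear program can be from the optimum in an $n$-period problem. The model has bounded up/down times, interval-dependent start-up costs, time-invariant convex production costs and one priced demand equation per period. It has no ramping constraints, and outputs, costs and prices are normalized. Within a factor $O(\log^3 n)$, the worst-case additive integrality gap over fleets of any size is $n^{4/3}$ for time-invariant minimum times, $n^{7/5}$ for time-invariant minimum and maximum times, and $n^{3/2}$ for time-varying bounds. A deterministic polynomial-time rounding achieves the upper bounds. In each case it is NP-hard to approximate the optimal value with an additive error of smaller exponent. Thus, unless $\mathsf P=\mathsf{NP}$, no polynomially solvable relaxation has a better worst-case exponent than the product of the single-machine convex hulls. The lower bounds use running costs that depend on the machine and the period.

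**Keywords** Unit commitment · Bounded up/down times · Tight MIP formulations · Integrality gap · Hardness of approximation

**Mathematics Subject Classification** 90C11 · 90C57 · 68Q17

## 1 Introduction

In unit commitment and in production planning, many machines are switched on and off to follow a common demand. The usual way to strengthen a mixed integer formulation is to describe the convex hull of each machine separately. One then expects a better bound for the whole fleet, and a fractional solution that is easier to round. This is the motivation given by Queyranne and Wolsey [19] for their formulations of bounded up/down times and interval-dependent start-ups. We ask what these formulations guarantee for the fleet, and whether any tractable formulation can guarantee more.

We begin with what is known. The convex hulls for minimum up/down times are due to Lee et al. [16], Malkin [17] and Rajan and Takriti [20]. Maximum times, time-varying bounds and start-up types are treated in [19], and Elgersma et al. [11] give a recent account of tight models. Bendotti et al. study inequalities linking several machines [4] and prove that the fleet problem is strongly NP-hard [5].

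Estimates of the gap have relied on the Shapley–Folkman lemma, see Aubin and Ekeland [2] and, for unit commitment, Bertsekas et al. [6]. Refinements and algorithms appear in [7,10,23]. With $n$ periods, at most $n$ machines need be fractional. Each has a cost of order $n$, so the gap is $O(n^2)$. When imbalance has a bounded price, the Euclidean form of the lemma (Starr [22], Cassels [8]) gives $O(n^{3/2})$: rounding these $n$ machines independently leaves an expected imbalance $O(\sqrt n)$ in each period. We know of no published bound of lower order that holds uniformly in the up/down times, and of no matching lower bounds or hardness results. The same gap is the minimum total uplift in convex hull pricing [13].

In Sect. 2 we define the model and state the results. Time-invariant bounds lower the exponent $3/2$ to $7/5$, and to $4/3$ if there are no maximum times. All three exponents are exact, both for the integrality gap and for polynomial-time additive approximation. So the bound types, which do not interact in the description of one machine [19, Eq. (56)], do interact in the gap of a fleet. Section 3 contains the rounding algorithm. In Sect. 4 a single construction yields both the large gaps and the hardness. Section 5 lists some open questions.

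Several techniques are borrowed.

- The walk in Sect. 3.2 adapts the Euclidean vector balancing of Banaszczyk [3] and Larsen [15]. It uses a dyadic factorization familiar from discrepancy theory [18].
- Section 3.3 alternates bisection with passing to a basic solution, as Alon and Graur [1] do for necklaces. The repair step is in the spirit of patching for budgeted matchings [12].
- Section 4 uses the tensor products of Indyk and Szarek [14] and a Rademacher–Menshov decomposition. Composing a set splitting instance with a nearly orthogonal matrix is an idea of Charikar et al. [9].

**Notation**

- $[i,j]$ is the set of integers from $i$ to $j$, and $x^+=\max\{x,0\}$.
- Logarithms are to base 2 and $n\ge2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.
- $\nabla y_t=y_t-y_{t-1}$, and $\|\cdot\|_F$ is the Frobenius norm.

## 2 Problem definition and main results

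### 2.1 The fleet problem

**Schedules** There are $m$ machines. As in [19], an on-interval of machine $g$ that begins in period $t$ has length in $[\alpha^g_t,\beta^g_t]$, and an off-interval has length in $[\gamma^g_t,\delta^g_t]$. The lower bounds are positive integers, and the upper bounds are integers or $\infty$. The state $y_0^g$ and the period of the last switch are given. The interval in progress in period $n$ may be shorter than its lower bound.

A *schedule* is a vector $y\in\{0,1\}^n$ obeying these rules, and we assume that every machine has one. A schedule has a *switch* in period $t$ if $\nabla y_t\ne0$. We call
$$p_g=\min_t\alpha^g_t+\min_t\gamma^g_t$$
the *cycle length*. Two start-ups are at least $p_g$ periods apart.

**Outputs and costs** In period $t$ machine $g$ produces $\underline x^g y^g_t+\sum_k x^g_{kt}$, where $0\le x^g_{kt}\le\bar x^g_k y^g_t$. Its running cost is $f^g_t y^g_t+\sum_k\mu^g_k x^g_{kt}$. Thus production costs are convex and piecewise linear, with slopes that do not depend on $t$. A start-up in period $t$ after $l$ off-periods costs $s^g(t,l)$.

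All these data are nonnegative rationals, normalized so that
$$\underline x^g+\sum_k\bar x^g_k\le1,\qquad f^g_t+\sum_k\mu^g_k\bar x^g_k\le1,\qquad s^g(t,l)\le p_g. \tag{1}$$

**Demand** The *imbalance* $e_t$ is the total output in period $t$ minus the demand $d_t$. It costs
$$\psi(e_t)=(-e_t)^++\kappa\,e_t^+,$$
where $\kappa\in[0,1]$ is any fixed rational. Shortage thus has price 1, and surplus may be free. Let $IP$ be the minimum of the total running, start-up and imbalance cost.

**Formulation** The schedules of a machine are the paths of an acyclic digraph with $O(n^2)$ arcs, one for each admissible on- or off-interval [19, Sect. 2.3]. The states and the start-up costs are linear in the arc variables. Let $LP$ be the optimal value when each path is relaxed to a unit flow.

A flow decomposes into paths, and each path can be given the dispatch $x^g_{kt}/y^g_t$ in its on-periods. Hence this relaxation takes the convex hull of every machine, and no single-machine inequality can improve it. The *gap* is $IP-LP$.

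**Example 1** Take one machine with $\alpha=\gamma=1$, no upper bounds, output 1, running cost $1/2$ and free start-ups. Let $d_t=1/2$ for all $t$. Then $LP\le n/4$ and $IP\ge n/2$.

### 2.2 Main results

For a machine with time-invariant bounds, define the *slack*
$$\Delta_g=(\beta^g-\alpha^g)+(\delta^g-\gamma^g).$$
If $\Delta_g=0$, the initial conditions leave only one schedule.

For integers $2\le\bar p\le\infty$ and $1\le\Delta\le\infty$, let $\mathcal C(\bar p,\Delta)$ be the class of instances in which every machine has time-invariant bounds, $p_g\le\bar p$, and either $\Delta_g\ge\Delta$ or $\Delta_g=0$. Let $\mathcal C_{\rm var}$ be the class of all instances.

**Theorem 1** *For $\mathcal C(\bar p,\Delta)$ let*
$$D=\min\Big\{\bar p+\frac{\bar p^{\,2}}{\Delta},\ \ n^{1/3}+\Big(\frac{n^2}{\Delta}\Big)^{1/5}\Big\},$$
*where the first term is infinite if $\bar p=\infty$. For $\mathcal C_{\rm var}$ let $D=\sqrt n$.*

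*(i) For every $n$-period instance in the class, a deterministic polynomial-time algorithm finds a solution of value at most $LP+O(nD\log^3n)$.*

*(ii) For every $n$, the class contains an $n$-period instance with gap $\Omega(nD/\log^3n)$.*

**Corollary 1** *Within a factor $O(\log^3n)$, the worst-case gap is $n^\omega$, where $\omega$ is as follows.*

| Bounds on the intervals | $\omega$ |
|---|---|
| time-invariant lower bounds only | $4/3$ |
| time-invariant lower and upper bounds | $7/5$ |
| time-varying lower and upper bounds | $3/2$ |

**Theorem 2** *For each of these three cases and each $\varepsilon>0$, it is NP-hard to approximate $IP$ within an additive error $n^{\omega-\varepsilon}$.*

In the instances used for Theorems 1(ii) and 2, all machines have output 1 and the same constant start-up cost. In the time-invariant cases they differ only in their running costs. In the time-varying case all bounds are at most 66, and they are weakly monotone in the sense of [19, Eq. (32)].

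**Corollary 2** *Unless $\mathsf P=\mathsf{NP}$, in none of the three cases does a polynomial-time computable lower bound on $IP$ have worst-case gap $O(n^{\omega-\varepsilon})$ for any $\varepsilon>0$.*

This covers every polynomially solvable extended formulation, including those with inequalities that link several machines.

## 3 Rounding the tight formulation

Machines with only one schedule need no rounding, and we leave them aside. For the others put
$$\rho_g=p_g+p_g^2/\Delta_g$$
if the bounds are time-invariant, and $\rho_g=\infty$ otherwise. We prove the following sharper form of Theorem 1(i).

**Theorem 3** *Let $D^*=\max_g\min\{\rho_g,\lceil n/p_g\rceil^{1/2}\}$. A solution of value at most $LP+O(nD^*\log^{5/2}n)$ can be found in deterministic polynomial time.*

The two terms in the minimum correspond to two ways of rounding. A machine that switches rarely is given one of its LP schedules for the whole horizon. A machine with small $\rho_g$ is allowed to change from one LP schedule to another.

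### 3.1 Reduction to a choice of schedules

Let $(\bar y,\bar x)$ be an optimal LP solution.

**Observation 1** *We may assume that $\bar x^g_{kt}=\chi^g_{kt}\bar x^g_k\bar y^g_t$ with $\chi^g_{kt}\in[0,1]$, and that there is one ordering of the periods along which every $\chi^g_{kt}$ is nondecreasing.*

*Proof* Give the pairs $(g,k)$ ranks $i(g,k)=1,2,\dots$ in order of nondecreasing $\mu^g_k$. In each period, keep $\bar y$ and the total output fixed, and refill the segments in this order. The cost does not increase. Now $\chi^g_{kt}=\min\{1,(\vartheta_t-i(g,k)+1)^+\}$ for some number $\vartheta_t$. Order the periods by $\vartheta_t$. □

From now on, a machine that is on in period $t$ uses the fractions $\chi^g_{kt}$. Its output is then a number $o^g_t\in[0,1]$, and its running cost is in $[0,1]$. Every vector $o^g$ is nondecreasing along the ordering of Observation 1, which we call the *merit order*.

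Decompose the flow of machine $g$ into $O(n^2)$ schedules $y^{gj}$, with weights $\lambda_{gj}\ge0$ summing to 1. Let $c^{gj}_t$ be the running and start-up cost of $y^{gj}$ in period $t$. A machine is *fractional* if it has more than one positive weight.

The *loss* of a choice of schedules $y^g$ for a set $S$ of machines is
$$\sum_{g\in S}\Big(\operatorname{cost}(y^g)-\sum_{j,t}\lambda_{gj}c^{gj}_t\Big)+\sum_t\Big|\sum_{g\in S}o^g_t(y^g_t-\bar y^g_t)\Big|.$$
The function $\psi$ is 1-Lipschitz. So if the fleet is partitioned into sets that are rounded separately, the solution has value at most $LP$ plus the sum of the losses.

**Observation 2** *Given weights for the machines in $S$ and a set $I$ of periods, one can compute new weights such that:*

- *their support is contained in the old support;*
- *the total output in each period of $I$ is unchanged, and the total cost over $I$ is no larger;*
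- *at most $|I|$ machines are fractional, and these have at most $2|I|$ positive weights in all.*

*Proof* Minimize the cost over $I$, on the old support, subject to the $|S|+|I|$ equations. A basic optimal solution has at most $|S|+|I|$ positive entries, and each machine has at least one. □

### 3.2 Machines that switch rarely

Suppose that every schedule of every machine in $S$ has at most $Q$ on-intervals, where $Q\ge 1$. Put $\ell=\lceil\log n\rceil+1$. Bisecting $[1,n]$ repeatedly gives a binary tree of intervals with at most $\ell$ levels.

**Lemma 1** *Let $G$ be a matrix with $N$ columns, each of the form $(o^g_ty^{gj}_t)_{t\in[1,n]}$ with $g\in S$. Every subspace of $\mathbb R^N$ of dimension at least $N/2$ contains a unit vector $u$ with $\|Gu\|_2^2\le64\,nQ\ell^4/N$.*

*Proof* Let $\mathcal D$ be the set of intervals in the bisection tree, and let $\mathcal D'$ be the corresponding set for the merit order. Each period lies in at most $\ell$ members of each family. Each interval of either order is a disjoint union of at most $2\ell$ members of the corresponding family. Therefore
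$$y^{gj}=\sum_{I\in\mathcal D}v_I\mathbf 1_I\quad\text{with}\quad\|v\|_2^2\le2\ell Q.$$
The vector $o^g$ is a convex combination of indicator vectors of final intervals of the merit order, the empty one included. By convexity of the norm,
$$o^g=\sum_{I'\in\mathcal D'}v'_{I'}\mathbf 1_{I'}\quad\text{with}\quad\|v'\|_2^2\le2\ell.$$
Multiplying these expressions gives $G=EV$. Here $E$ has the columns $\mathbf 1_{I\cap I'}$, and the columns of $V$ are the vectors $v\otimes v'$. Thus
$$\|E\|_F^2\le n\ell^2,\qquad\|V\|_F^2\le4\ell^2QN.$$

Fewer than $N/4$ singular values of $E$ have square greater than $4n\ell^2/N$. Require $Vu$ to be orthogonal to the corresponding right singular vectors. This leaves a subspace of dimension more than $N/4$, on which
$$\|Gu\|_2^2\le(4n\ell^2/N)\|Vu\|_2^2.$$
In an orthonormal basis of that subspace, some vector satisfies $\|Vu\|_2^2\le4\|V\|_F^2/N\le16\ell^2Q$. □

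**Proposition 1** *Schedules for $S$ with loss $O(n\sqrt Q\,\ell^{5/2})$ can be found in polynomial time.*

*Proof* Apply Observation 2 with $I=[1,n]$. Call a weight *active* if it is positive and belongs to a fractional machine. The number $N$ of active weights is at most $2n$.

For current weights $\lambda$, let $c(\lambda)$ be the total cost, and let $\tilde e(\lambda)\in\mathbb R^n$ be the total output of $S$ minus its LP output. Put
$$\Phi(\lambda)=\sum_{g\in S}\Big(1-\sum_j\lambda_{gj}^2\Big),\qquad M=65\,nQ\ell^4,\qquad H_N=\sum_{i=1}^N\frac1i.$$
Note that $0\le\Phi\le N$. For a parameter $\zeta>0$, consider the potential
$$\Psi=c(\lambda)+\zeta\Big(\|\tilde e(\lambda)\|_2^2+M\big(\Phi(\lambda)/N+H_N\big)\Big),$$
with $\Phi/N=0$ when $N=0$.

Suppose that $N>0$. The directions that change only active weights and preserve the sum for each machine form a space of dimension at least $N/2$. Let $G$ be the output matrix of the active weights. By Lemma 1, this space contains a vector $u$ with
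$$\|Gu\|_2^2<(M/N)\|u\|_2^2.$$
With $N$ held fixed, $\Psi$ is therefore concave along the segment of feasible weights through $\lambda$ in direction $u$. Move to an endpoint at which it is no larger.

There the number of active weights is some $N'<N$. Replacing $N$ by $N'$ does not increase $\Psi$. This is clear if $N'=0$, and otherwise it follows from
$$\Phi\Big(\frac1{N'}-\frac1N\Big)\le\frac{N-N'}N\le H_N-H_{N'}.$$

After at most $2n$ steps the weights are integral. The increase in cost plus $\zeta\|\tilde e\|_2^2$ is then at most $\zeta M(1+H_{2n})$. Since $\|\tilde e\|_1\le\zeta\|\tilde e\|_2^2+n/(4\zeta)$, the loss is at most
$$\zeta M(1+H_{2n})+\frac n{4\zeta}.$$
A rational $\zeta$ within a factor 2 of $\sqrt{n/(M\ell)}$ gives the stated bound.

Finally, $u$ is a vector on which a rational quadratic form is negative, and the form depends only on the support of $\lambda$. Symmetric Gaussian elimination finds an integer $u$ of polynomial size. Each step multiplies the common denominator of the weights by one entry of $u$, so all sizes remain polynomial. □

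### 3.3 Machines that can change schedule quickly

The next lemma explains the parameter $\rho_g$.

**Lemma 2** *Consider a machine with time-invariant bounds and $\Delta_g\ge1$. Let $y$ be one of its schedules. Let $y'$ be a schedule for the same bounds, possibly with other initial conditions. If $t_1\ge0$ and $t_2\ge t_1+3\rho_g$, some schedule agrees with $y$ on $[1,t_1]$ and with $y'$ on $[t_2,n]$.*

*Proof* We omit the index $g$. If $t_2>n$, take $y$.

Otherwise, cut $y$ after period $t_1$. Prolong the interval in progress just enough to meet its lower bound. If it is an on-interval, append $\gamma$ off-periods. A start-up is now allowed in the next period $t_1'$, and $t_1'\le t_1+p$.

Similarly, cut $y'$ before period $t_2$. Prolong the interval containing $t_2$ backwards, just enough to meet its lower bound. If it is an off-interval, put $\alpha$ on-periods in front of it. The result begins with a start-up in a period $t_2'>t_2-p$.

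It remains to fill $N=t_2'-t_1'\ge\rho$ periods with complete on/off cycles. A cycle can have any length in $[p,p+\Delta]$. The integer $k=\lfloor N/p\rfloor$ is at least $\max\{1,p/\Delta\}$, so $0\le N-kp<p\le k\Delta$. Hence $N$ is a sum of $k$ cycle lengths. □

**Proposition 2** *If $\rho_g\le\rho<\infty$ for all $g\in S$, schedules for $S$ with loss $O(\rho\,n\log n)$ can be found in polynomial time.*

*Proof* Apply Observation 2 at every node $I$ of the bisection tree, from the root down, starting each time from the weights of the parent. All these linear programs have the original outputs as right-hand sides.

At a leaf $\{t\}$ at most one machine is fractional. For each $g$, let $j_g(t)$ be the index in its support at this leaf with the least cost in period $t$. Then $\sum_{g,t}c^{g\,j_g(t)}_t$ is at most the LP cost of $S$. Moreover, $\sum_g o^g_ty^{g\,j_g(t)}_t$ is within 1 of the LP output of $S$ in period $t$.

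If $j_g(t)\ne j_g(t+1)$, then $g$ is fractional at the node whose two children separate $t$ from $t+1$. Each node $I$ separates at most one such pair of periods and has at most $|I|$ fractional machines. So the functions $j_g$ have at most $n\lceil\log n\rceil$ changes in all.

Fix $g$ and put $\tau=\lceil3\rho_g\rceil$. Split $[1,n]$ into maximal *pieces* on which $j_g$ is constant. Start with the schedule of the first piece. For each later piece in turn, apply Lemma 2 with $t_1$ the period before the piece, $t_2=t_1+\tau$, and $y'$ the schedule of the piece. The final schedule agrees with the schedule of each piece on the whole first piece, and from the $\tau$th period onwards on each later piece.

Consider a later piece. Its first $\tau$ periods add at most $\tau$ to the running cost and at most $\tau$ to the imbalance. They contain at most $\tau/p_g+1$ start-ups.

Every subsequent start-up in the piece is also a start-up of the schedule of the piece. Except possibly for the first of them, it follows an off-interval of the same length, and so has the same cost. By (1), the extra start-up cost is at most $\tau+2p_g\le2\tau$.

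Each change therefore costs at most $4\tau$, and the loss is at most $n+4\lceil3\rho\rceil n\lceil\log n\rceil$. □

### 3.4 The upper bounds

*Proof of Theorem 3* Apply Proposition 2 to the machines with $\rho_g\le\lceil n/p_g\rceil^{1/2}$. A schedule of any other machine has at most $\lceil n/p_g\rceil+1\le(D^*)^2+1$ on-intervals. Apply Proposition 1 to these machines. □

*Proof of Theorem 1(i)* We always have $D^*\le\sqrt n$. In $\mathcal C(\bar p,\Delta)$ we also have $\rho_g\le\bar p+\bar p^{\,2}/\Delta$. For every $p$, weighted geometric means give
$$\min\{p,\sqrt{n/p}\}\le p^{1/3}(n/p)^{1/3}=n^{1/3},$$
$$\min\{p^2/\Delta,\sqrt{n/p}\}\le(p^2/\Delta)^{1/5}(n/p)^{2/5}=(n^2/\Delta)^{1/5}.$$
Hence $D^*=O(D)$. □

## 4 Large gaps and hardness of approximation

We construct machines that have two cheap schedules and can pass from one to the other only at high cost. Small shifts of the start-up times encode a matrix, so that choosing schedules amounts to choosing signs for its columns. The matrix must stay unbalanced even if some signs change as we move down its rows. We construct it first.

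### 4.1 Sign matrices

**Definition** A $\pm1$ matrix $B$ with rows $B_1,\dots,B_K$ and $q$ columns is *$\theta$-good* if $K=q/\theta$ and, for all $w\in\mathbb R^q$,
$$\|Bw\|_1\ge q\|w\|_2,\qquad\|Bw\|_2\le\theta^{-1}\sqrt K\,\|w\|_2.$$

The first part of the next lemma is standard, and the second is the tensor argument of [14].

**Lemma 3** *(i) For every $q$ there is a $10^{-3}$-good matrix with $q$ columns.*

*(ii) If $B$ is $\theta$-good and $B'$ is $\theta'$-good, then $B\otimes B'$ is $\theta\theta'$-good.*

*Proof* (i) Let $K=1000q$ and choose independent uniform signs. For fixed unit vectors $v$ and $w$, Hoeffding's inequality gives $\Pr(v^TBw>4\sqrt K)\le e^{-8K}$. Using $\frac14$-nets of the two spheres, the operator norm of $B$ exceeds $8\sqrt K$ with probability at most $81^Ke^{-8K}<1/10$.

For a fixed unit vector $w$, the variable $\langle B_j,w\rangle$ has second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, $|\langle B_j,w\rangle|\ge1/2$ with probability at least $3/16$. By Hoeffding's inequality, $\|Bw\|_1<K/16$ with probability at most $e^{-K/128}$.

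The unit sphere of $\mathbb R^q$ has a $\frac1{256}$-net with at most $513^q$ points, and $513^qe^{-K/128}<1/2$. So some $B$ has norm at most $8\sqrt K$ and satisfies $\|Bw\|_1\ge K/16$ on the net. For every unit vector $w$ it then satisfies $\|Bw\|_1\ge K/16-8K/256\ge q$.

(ii) Dimensions and operator norms multiply. Write a vector as a $q\times q'$ matrix $W$ with columns $W^k$. The triangle inequality in $\ell_2$ gives
$$\sum_j\|B'W^TB_j\|_1\ge q'\sum_j\|W^TB_j\|_2\ge q'\Big(\sum_k\|BW^k\|_1^2\Big)^{1/2}\ge qq'\|W\|_F.\qquad\square$$

**Lemma 4** *Let $B$ be $\theta$-good and put $\Lambda=\lceil\log(K+1)\rceil$. Let $w_0,\dots,w_K\in\mathbb R^q$ have entries of absolute value at most 4. Suppose that $w_j(u)\ne w_{j-1}(u)$ for at most $V$ pairs $(j,u)$. Then*
$$\sum_{j=1}^K|\langle B_j,w_j\rangle|\ge q\big(\|w_0\|_2-8\Lambda\theta^{-2}\sqrt V\big).$$

*Proof* Put $j^{(l)}=2^l\lfloor j/2^l\rfloor$. Then
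$$w_j-w_0=\sum_{l=0}^{\Lambda-1}\big(w_{j^{(l)}}-w_{j^{(l+1)}}\big).$$

Fix $l$. The corresponding term vanishes unless $(2k+1)2^l\le j<(2k+2)2^l$ for some $k$. In that case it equals $v_k=w_{(2k+1)2^l}-w_{2k\cdot2^l}$. These differences are taken over disjoint ranges of steps and have entries of absolute value at most 8. Hence $\sum_k\|v_k\|_2^2\le64V$.

By Cauchy–Schwarz,
$$\sum_j\big|\langle B_j,w_{j^{(l)}}-w_{j^{(l+1)}}\rangle\big|\le\sqrt K\Big(\sum_k\|Bv_k\|_2^2\Big)^{1/2}\le8q\theta^{-2}\sqrt V.$$
Sum over $l$ and subtract from $\|Bw_0\|_1\ge q\|w_0\|_2$. □

### 4.2 A machine with two cheap schedules

Fix an integer $h\ge2$. Put $L=16h$ and $J=\lfloor n/L\rfloor-2$, and assume that $J\ge1$. A machine is specified by a *phase* $\varphi\in\{0,4,\dots,L-4\}$ and *shifts* $\xi_j\in\{-1,0,1\}$ for $j\in[1,J]$. For other $j$ put $\xi_j=0$. For all integers $j$ define
$$\pi_j=\varphi+jL+\xi_j,\qquad\nu_j=\varphi+jL+2h+2,$$
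$$W_j=[\varphi+jL-h-1,\ \varphi+jL+3h+2].$$
The *windows* are $W_1,\dots,W_J$. They are disjoint and lie in $[2,n]$.

**Reference sequences** The sequence $y^+$ starts up in period $\pi_j$ for even $j$, and switches off in period $\nu_j$ for odd $j$. The sequence $y^-$ is defined with the parities exchanged. In both, the on-intervals have lengths in $[18h+1,18h+3]$ and the off-intervals have lengths in $[14h-3,14h-1]$.

**Costs** The machine has output 1 and start-up cost $h/2$. Its running cost is $f_t=\frac12(1+F(t+1)-F(t))$, where
$$F(t)=\sum_{j=1}^J\Big((h-|t-\pi_j|)^+-(h-|t-\nu_j|)^+\Big).$$
The function $F$ is 1-Lipschitz and vanishes outside the windows. In particular $f_t\in[0,1]$.

**Bounds** The machine is switched off in period 0. We use two types of bounds, each with an associated number $\rho\ge h$.

- *Type I* is time-invariant. Given $1\le\Delta\le\infty$, put
$$\alpha=18h+1,\quad\beta=\alpha+2\Delta,\quad\gamma=14h-3,\quad\delta=\gamma+2\Delta,\quad\rho=h+h^2/\Delta.$$
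Then $p_g<32h$, $\Delta_g=4\Delta$ and $\rho_g\le256\rho$.

- *Type II* is time-varying. Here $h=2$, and $\rho\ge2$ is arbitrary. For $t\ge1$, let $j(t)$ be the largest $j\ge1$ with $\min W_j\le t$, or 0 if there is none. Put
$$\alpha_t=\beta_t=\nu_{j(t)+1}-t,\qquad\gamma_t=\delta_t=\pi_{j(t)+1}-t,\qquad\gamma_0=1,\quad\delta_0=\pi_1.$$
After its first start-up, every schedule makes exactly the switches of one reference sequence.

For both types, (1) holds and a schedule has at most one switch in each window.

**Excess** Define the *excess* of a schedule $y$ by
$$X(y)=\frac{hJ}2+\sum_{t:\,\nabla y_t\ne0}\Big(\frac h2-F(t)\nabla y_t\Big).$$
The number of start-ups is half of the number of switches plus $y_n/2$. Summation by parts therefore gives
$$\operatorname{cost}(y)=\frac12\sum_ty_t+\frac12X(y)-\frac{hJ}4+\frac h4y_n. \tag{2}$$

Assign $h/2$ of the constant $hJ/2$ to each window. Then $X(y)$ becomes a sum of nonnegative contributions:

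- $h/2$ for each window without a switch;
- $h/2$ for each switch outside the windows;
- $h-F(t)\nabla y_t\in[0,2h]$ for each window with a switch, in period $t$ say.

Call a start-up in $\pi_j$, or a switch-off in $\nu_j$, *exact* if $j\in[1,J]$. A window with an exact switch contributes 0, and every other contribution is at least 1.

Each exact switch belongs to just one of $y^+$ and $y^-$. The *label* $\sigma_j\in\{\pm1\}$ is the sign of the reference sequence containing the last exact switch of $y$ in $W_1\cup\dots\cup W_j$. If there is none, use the first exact switch of $y$. If $y$ has no exact switch, put $\sigma_j=1$.

Let $\iota\in\mathbb R^n$ equal $\nabla y^{\sigma_j}$ on $W_j$ for each $j\in[1,J]$, and zero elsewhere.

**Lemma 5** *For both types of bounds:*

*(i) every schedule satisfies $\|\nabla y-\iota\|_1\le2X(y)$;*

*(ii) every schedule has at most $64X(y)/\rho$ indices $j$ with $\sigma_j\ne\sigma_{j+1}$;*

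*(iii) there are schedules $\tilde y^+$ and $\tilde y^-$, each of excess $O(\rho)$, that agree with $y^+$ and $y^-$ respectively after the first $O(\rho)$ periods.*

*Proof* (i) A window with an exact switch adds nothing to the norm. Any other window adds at most 2, and a switch outside the windows adds 1. Each of these contributes at least 1 to the excess.

(ii) For Type II the label never changes. For Type I, consider consecutive exact switches with different labels, in $W_j$ and $W_{j'}$. Let $X'$ be the part of the excess arising strictly between them. It suffices to prove that $X'\ge\rho/64$.

Suppose that every window between them contained a switch, and that there were no other switches between them. Start-ups and switch-offs alternate, so the two labels would agree. Hence
$$X'\ge h/2. \tag{3}$$
This settles the case $\Delta=\infty$.

Now let $\Delta$ be finite. Number the switches of $y$, and those of $y^{\sigma_j}$, from their common switch in $W_j$, which gets number 0. Let $u_i$ be the difference between the periods of their $i$th switches. Corresponding intervals obey the same bounds, so $u_0=0$ and $|u_{i+1}-u_i|\le2\Delta$.

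While $|u_i|\le h/2$, the $i$th switch of $y$ lies in $W_{j+i}$, has the same direction as the reference switch, and contributes $|u_i|$. Since the labels differ, this cannot continue up to and including the exact switch in $W_{j'}$. Let $i^*$ be the first index with $|u_{i^*}|>h/2$.

For $1\le l\le h/(8\Delta)$ we have $|u_{i^*-l}|>h/2-2l\Delta\ge h/4$. All these indices $i^*-l$ are positive, because $u_0=0$. Consequently
$$X'\ge\frac h4\Big\lfloor\frac h{8\Delta}\Big\rfloor\ge\frac{h^2}{32\Delta}-\frac h4. \tag{4}$$
The average of (3) and (4) gives $X'\ge h/8+h^2/(64\Delta)\ge\rho/64$.

(iii) For Type I, apply Lemma 2 with $t_1=0$. For Type II, take the schedules whose first start-ups are in periods 1 and $\pi_1$. In both cases the schedules agree with the reference sequences after $O(\rho)$ periods.

These first periods meet $O(\rho/h)$ windows and contain $O(\rho/h)$ switches. All later windows have exact switches, and only $O(1)$ later switches lie outside the windows. Each contribution is at most $2h$. □

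### 4.3 The fleet

Let $A$ be an $a\times b$ matrix with entries 0 and 1, and with at most four ones in each row. Call $A$ *balanced* if $Ax=0$ for some $x\in\{\pm1\}^b$. Let $B$ be a $\theta$-good $K\times q$ matrix with $q$ even and $q\ge\rho^2$. Let $R\ge1$ be an integer with $RaK\le J$.

There is one machine $g=(\varphi,u,i)$ for each phase $\varphi$, each $u\in[1,q]$ and each $i\in[1,b]$. Thus $m=4hqb$.

Divide the indices $[1,RaK]$ into $R$ consecutive *rounds*. Divide each round into $a$ consecutive *segments* of length $K$. If $j$ is the $k$th index of the $r$th segment of a round, put
$$\xi^g_j=B_{ku}A_{ri}.$$
All other shifts are zero. Finally put
$$d_t=\frac12\sum_g(y^{g,+}_t+y^{g,-}_t),\qquad Z_0=\frac12\sum_td_t-\frac{mhJ}4.$$

**Proposition 3** *There are absolute constants $c_1,C_1>0$ such that:*

*(i) $LP\le Z_0+C_1m\rho$;*

*(ii) if $A$ is balanced, then $IP\le Z_0+C_1m\rho$;*

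*(iii) if $A$ is not balanced, then $IP\ge Z_0+c_1m\rho\,\dfrac{R\theta^4}{ab\Lambda^2}$.*

*Proof* For a choice of schedules put $U=\sum_gX(y^g)+\|e\|_1$. Sum (2) over the machines, and use $\sum_gy^g_t=d_t+e_t$ together with $|e_t|/2\le\psi(e_t)+e_t/2\le3|e_t|/2$. This gives
$$Z_0+\frac U2\ \le\ \text{objective value}\ \le\ Z_0+\frac{3U}2+\frac{mh}4. \tag{5}$$
The same holds for convex combinations of schedules, with $X$ replaced by its average.

(i) Give weight $1/2$ to each of $\tilde y^{g,+}$ and $\tilde y^{g,-}$. The imbalance is at most $m$ in absolute value in the first $O(\rho)$ periods, and zero afterwards. By Lemma 5(iii), $U=O(m\rho)$.

(ii) Let $Ax=0$ with $x\in\{\pm1\}^b$. Give machine $g=(\varphi,u,i)$ the schedule $\tilde y^{g,\sigma_g}$, where $\sigma_g=(-1)^ux_i$. After the first $O(\rho)$ periods,
$$e_t=\frac12\sum_g\sigma_g(y^{g,+}_t-y^{g,-}_t).$$
For a given period and phase, the difference in parentheses depends on $g$ only through the shift $\xi^g_j$ for one index $j$. So it suffices to show that the signs $\sigma_g$ sum to zero over the machines of one phase with any given value of $\xi^g_j$.

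For fixed $u$, the machines with $\xi^g_j\ne0$, if any, are those with $A_{ri}=1$ for one row $r$. They all have the same shift, and their signs sum to $(-1)^u(Ax)_r=0$. The sum over the whole phase is also zero, because $q$ is even. Hence the sums vanish for all three values of the shift, and again $U=O(m\rho)$.

(iii) Take any schedules, with labels $\sigma^g_j$ and vectors $\iota^g$. On the periods $[2,n]$ define
$$\epsilon=\sum_g\iota^g-\nabla d.$$
Since $\nabla e=\sum_g\nabla y^g-\nabla d$, Lemma 5(i) gives
$$\|\epsilon\|_1\le2\|e\|_1+2\sum_gX(y^g)=2U.$$

The only switches of reference sequences in odd periods are shifted start-ups. The numbers $\varphi+jL$ are distinct multiples of 4. Therefore, for $t=\varphi+jL\pm1$ with $j\in[1,J]$, the only machines that contribute to $\epsilon_t$ are those of phase $\varphi$ with $\pi^g_j=t$. Each contributes $(-1)^j\sigma^g_j/2$. It follows that
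$$T:=\sum_\varphi\sum_{j=1}^J\Big|\sum_{g\text{ of phase }\varphi}\xi^g_j\sigma^g_j\Big|\le2\|\epsilon\|_1\le4U.$$
Let $V$ be the total number of label changes. By Lemma 5(ii),
$$T+\rho V\le68U. \tag{6}$$

Fix a phase and a round, and let $T'$ and $V'$ be their shares of $T$ and $V$. For each $u$, let $x^u\in\{\pm1\}^b$ list the labels of the machines $(\varphi,u,i)$ at the first index of the round. As $A$ is not balanced, $Ax^u\ne0$ for every $u$. So for some row $r$, the integer vector $w_0=((Ax^u)_r)_{u\in[1,q]}$ has at least $q/a$ nonzero entries. In particular $\|w_0\|_2\ge\sqrt{q/a}$.

For $k\in[1,K]$, let $j$ be the $k$th index of segment $r$ of this round, and put
$$w_k(u)=\sum_iA_{ri}\,\sigma^{(\varphi,u,i)}_j.$$
The entries of $w_0,\dots,w_K$ have absolute value at most 4, and they change at most $V'$ times. The term of $T'$ with index $j$ is $|\langle B_k,w_k\rangle|$. Lemma 4 therefore gives
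$$T'\ge q\big(\sqrt{q/a}-8\Lambda\theta^{-2}\sqrt{V'}\big).$$

Either $V'\ge\theta^4q/(256a\Lambda^2)$, or else $T'\ge q^{3/2}/(2\sqrt a)\ge q\rho/(2\sqrt a)$. In both cases
$$T'+\rho V'\ge\frac{\theta^4q\rho}{256\,a\Lambda^2}.$$
Sum over the $4h$ phases and the $R$ rounds, and apply (6) and (5). □

### 4.4 The lower bounds

*Proof of Theorem 1(ii)* Take $A=(1)$, which is not balanced, and $\theta=10^{-3}$. Put $n'=n/(C_2\log^2n)$ for a sufficiently large absolute constant $C_2$.

Suppose that $h\rho^2\le n'$. Let $q=2\lceil\rho^2\rceil$, take $B$ from Lemma 3(i), and let $R=\lfloor J/K\rfloor$. Then
$$R=\Omega(C_2\log^2n),\qquad\Lambda=O(\log n),\qquad mR=\Omega(n).$$
For large $C_2$, the last term in Proposition 3(iii) is at least twice the last term in Proposition 3(i). Hence
$$IP-LP=\Omega(n\rho/\log^2n). \tag{7}$$

For $\mathcal C(\bar p,\Delta)$ use Type I, and write $\rho(h)=h+h^2/\Delta$. Let $h\ge2$ be the largest integer with $32h\le\bar p$ and $h\rho(h)^2\le n'$. If there is none, then $\bar p$ or $n$ is bounded by a constant. In that case $D=O(1)$ and Example 1 suffices.

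Otherwise $\hat\rho=\rho(h+1)$ is at most $4\rho(h)$, and $h+1$ violates one of the two conditions.

- If $32(h+1)>\bar p$, then $\hat\rho=\Omega(\bar p+\bar p^{\,2}/\Delta)$.
- If $(h+1)\hat\rho^{\,2}>n'$, use $h+1\le\hat\rho$ and $h+1\le\sqrt{\hat\rho\Delta}$. These give $\hat\rho>(n')^{1/3}$ and $\hat\rho>((n')^2/\Delta)^{1/5}$.

In both cases $\rho(h)=\Omega(D/\log n)$, and (7) proves the claim.

For $\mathcal C_{\rm var}$ use Type II with $\rho=\sqrt{n'/2}$ and apply (7). If this number is less than 2, then $n$ is bounded and Example 1 suffices. □

Corollary 1 follows by taking $\mathcal C(\infty,\infty)$, $\mathcal C(\infty,1)$ and $\mathcal C_{\rm var}$. For $\Delta=\infty$ the instances just constructed have no upper bounds.

*Proof of Theorem 2* Deciding whether $A$ is balanced is NP-hard. To see this, start from positive one-in-three satisfiability [21]. Add one new variable $x_0$, and form one row from $x_0$ and the three variables of each clause. By symmetry we may take $x_0=1$. A row then sums to zero exactly when one variable of its clause equals 1. By repeating rows we may assume that $a$ is large.

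Fix a small $\eta>0$. In the rest of this proof, constants may depend on $\eta$. Fix an even $q_0$ with $q_0^\eta\ge1000$, and fix a $10^{-3}$-good matrix with $q_0$ columns. Let $B$ be its $k$th Kronecker power, where $k$ is the least integer with $q=q_0^k\ge\max\{a,b\}^{1/\eta}$. By Lemma 3(ii), $B$ is $\theta$-good with $\theta=10^{-3k}\ge q^{-\eta}$. It can be written down in polynomial time.

Choose the machines as follows.

| Case | Machines | $h$ | $\chi$ |
|---|---|---|---|
| lower bounds only | Type I, $\Delta=\infty$ | largest with $h\le\sqrt q$ | $1/2$ |
| lower and upper bounds | Type I, $\Delta=1$ | largest with $h+h^2\le\sqrt q$ | $1/4$ |
| time-varying bounds | Type II, $\rho=\lfloor\sqrt q\rfloor$ | $2$ | $0$ |

In each case $h=\Theta(q^\chi)$, $\rho=\Theta(\sqrt q)$ and $\rho^2\le q$. Put
$$R=\Big\lceil\frac{(C_1+1)\,ab\Lambda^2}{c_1\theta^4}\Big\rceil,\qquad n=L(RaK+2).$$
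Then $n=O(q^{\chi+1+9\eta})$, so the instance has polynomial size.

By Proposition 3, $IP\le Z_0+C_1m\rho$ if $A$ is balanced, and $IP\ge Z_0+(C_1+1)m\rho$ if it is not. The two thresholds differ by
$$m\rho=\Omega(q^{\chi+3/2}).$$
The ratio $(\chi+3/2)/(\chi+1)$ equals $4/3$, $7/5$ and $3/2$ in the three cases. So if $\eta$ is small enough in terms of $\varepsilon$, and $q$ is large, then $m\rho>2n^{\omega-\varepsilon}$. An approximation of $IP$ within $n^{\omega-\varepsilon}$ then decides whether $A$ is balanced. □

Corollary 2 follows by applying Theorem 2 with $\varepsilon/2$.

## 5 Extensions and open questions

The assumptions enter the upper bound at separate places. Proposition 1 uses no bound on the costs, but it does use the common merit order. Proposition 2 uses the cost bounds in (1), but no property of the outputs other than $o^g_t\in[0,1]$. Replacing the bounds in (1) and the imbalance prices by fixed multiples changes only the constant in Theorem 3.

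Our results do not cover ramping constraints, transmission networks, or demand that must be met without priced imbalance. With ramping, the output of a running machine depends on its schedule, and Observation 1 is no longer available.

The lower bounds use running costs that vary with both the machine and the period. We do not know the exponents when all costs are time-invariant and only the demand varies. Corollary 1 then still gives upper bounds, and Example 1 gives a linear lower bound. The exact powers of $\log n$ in Theorem 1 also remain open.
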